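# Constrained partitioning problems for arbitrary matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partitions of $n$ numbers into independent sets of matroids given by oracles. The objective is a sum of deviations with the Monge property, such as the total squared deviation from the means. If the distinct matroids involved have total rank $R$, an optimal partition can be found in $n^{O(R^2)}$ steps. For integers of polynomial size, a minimum variance partition into bases of a single matroid of any rank can be found in $2^{O(n^{2/3}\log n)}$ steps. Under the Exponential Time Hypothesis, the exponents $R^2$ and $n^{2/3}$ are best possible for the variance, the second up to the logarithm, even for one transversal matroid. We also determine all complementary classes of matroids that admit a partition, which form the case solved by Burkard and Yao.

**Keywords.** Partitioning problems, matroids, Monge property, minimum variance, subexponential algorithm.

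## 1. Introduction

Optimal partitions of number sets often consist of consecutive numbers and can then be found by dynamic programming, see e.g. Chakravarty, Orlin and Rothblum [5] and Hwang, Sun and Yao [8]. Burkard and Yao [4] added matroid constraints. Let $E$ be a set of $n$ elements with costs $c(e)$, and let $M_1,\dots,M_k$ be matroids on $E$. The task is to find a partition $P=(S_1,\dots,S_k)$ of $E$, with $S_i$ independent in $M_i$, which minimizes

$$F(P)=\sum_{i=1}^k f(S_i). \tag{1}$$

Their main example divides a soccer club into teams such that the abilities within each team have small variance. They solved such problems by repeated use of the Greedy algorithm when the matroids form a *complementary class*. They asked for the structure of these classes, for algorithms when the matroids differ, and for an extension to intersections of matroids.

Without complementarity the problem is harder. For $f(S)=\max_{e\in S}c(e)$ and a single matroid, Kawase, Kimura, Makino and Sumita [10] proved strong NP-hardness. They also gave an approximation scheme and an exact method with $n^{O(k)}$ steps. The opposite aim, bases of nearly equal weight, is studied in [1, 2]. For arbitrary matroids we know of no earlier algorithm that is polynomial for each fixed rank, or subexponential in $n$.

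In this paper we give such algorithms and show that their exponents are essentially optimal for the variance. The algorithms rest on an order property that holds for all matroids. There is an explicit family of $n^{O(R^2)}$ sets, independent of the numerical costs, which contains all unions $S_1\cup\dots\cup S_j$ of some optimal partition. Here $R$ is the sum of the ranks of the distinct matroids among the $M_i$.

In Section 2 we describe the admissible objectives and classify the complementary classes. Section 3 proves the order property. In Section 4 we derive the $n^{O(R^2)}$ algorithm and, for bases of one matroid, the $2^{O(n^{2/3}\log n)}$ algorithm. For the variance, the latter needs polynomially bounded integer costs. We also treat a fixed number of intersected matroids of fixed rank. Section 5 contains the lower bounds, which assume the Exponential Time Hypothesis (ETH).

## 2. Constrained k-partitions and complementary classes

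Let $E=\{1,\dots,n\}$ with $c(1)\le\dots\le c(n)$, and let $k\le n$. All given matroids have positive rank and are presented by independence oracles. We write cl for closure and rk for rank.

**Definition 2.1** (*feasible partition*). A partition $(S_1,\dots,S_k)$ of $E$ is *feasible* if each $S_i$ is independent in $M_i$. Empty sets are allowed. If the ranks add up to $n$, every $S_i$ is necessarily a basis.

**Definition 2.2** (*Monge objective*). The function (1) is a *Monge objective* if

$$f(S)=\min_{u\in U}\Big(h(u)+\sum_{e\in S}g(c(e),u)\Big),$$

where $U\subseteq\mathbb R$, the minimum is attained, and

$$g(x,u)+g(y,v)\le g(x,v)+g(y,u)\qquad\text{for } x\le y,\ u\le v. \tag{2}$$

A minimizing $u$ is called a *center* of $S$.

Inequality (2) is the one used in the exchange argument of [4, Proposition 3.2]. It holds whenever $g$ is a convex function of $x-u$.

**Example 2.3.**

(a) The choice $g=(x-u)^2$, $h=0$ gives the squared deviations from the mean. For bases of one matroid of rank $r$, $F/r$ is the sum of the *variances*.

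(b) The choice $g=|x-u|$, $h=0$ gives the absolute deviations from the median.

(c) For nonnegative costs, $g=\max(x-u,0)$, $h(u)=u$, $U=[0,\infty)$ gives the sum of the maxima.

(d) For $g=\max(|x-u|-\delta,0)$, $h=0$, we have $F(P)=0$ exactly if every part has range at most $2\delta$. By trying at most $n^2$ values of $\delta$ we can minimize the largest range. This is a *balancing* objective in the sense of [13].

Matroids $M_1,\dots,M_k$ form a *complementary class* [4] if their ranks add up to $n$ and any disjoint bases of $k-1$ of them leave a basis of the remaining one. This condition turns out to be very restrictive.

**Theorem 2.4.** *Suppose that $E$ has a partition into bases of $M_1,\dots,M_k$. The matroids form a complementary class if and only if $E$ splits into blocks such that every $M_i$ is the direct sum of its restrictions to the blocks, and on each block either*

(i) *all restrictions are uniform, or*

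(ii) *exactly two restrictions have positive rank, and these two are dual to each other.*

*In particular, $k\ge3$ copies of a matroid form such a class only if it is a direct sum of uniform matroids.*

**Proof.** The ranks on a block add up to its size, so sufficiency is immediate.

For necessity, fix a partition $P$ into bases. For $e\in S_i$ and $e'\in S_j$ with $i\ne j$, write $e\sim e'$ if $S_i-e+e'$ is a basis of $M_i$. By complementarity $S_j-e'+e$ is then a basis of $M_j$, so $\sim$ defines an undirected graph. Each fundamental circuit of each $S_i$ lies in one component of this graph. Hence the components are separators of every $M_i$. Since each edge lies in a circuit, they are the minimal common separators, and so they do not depend on $P$. We take them as blocks. A block meeting one part is of type (i). A block meeting two parts is of type (ii), by complementarity.

Let $e\sim e'\sim e''$ lie in $S_i$, $S_j$, $S_l$ with $i,j,l$ distinct. Exchange $e$ and $e'$. In the new partition $e\sim e''$, because $S_j-e'+e''$ is a basis. By symmetry $S_l-e''+e$ is a basis, so $e\sim e''$ holds in $P$ as well. Thus a path through three different parts closes to a triangle.

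Now consider a block meeting at least three parts. By connectivity it contains such a path, and hence a triangle. Extend the triangle to a maximal subset $H$ of the block in which any two elements of different parts are adjacent. Suppose that $v\notin H$ has a neighbor $u\in H$. The triangle rule joins $v$ to every element of $H$ outside the parts of $u$ and $v$. Applied once more through such an element, it joins $v$ to the elements of $H$ in the part of $u$. This contradicts maximality, so $H$ is the whole block.

This holds for every $P$. Therefore all exchanges within the block preserve feasibility, and all restrictions to it are uniform. □

In particular, the Greedy method of [4] does not cover soccer players who can fill several positions, unless the resulting transversal matroid happens to be of this special form.

## 3. Initial unions of optimal partitions

Let $N_1,\dots,N_q$ be the distinct matroids among $M_1,\dots,M_k$, and let $R$ be the sum of their ranks. For an independent set $I$ of $N_l$ put

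$$I^{\downarrow}=\{e: e\in \mathrm{cl}_l(I\cap[e,n])\},\qquad I^{\uparrow}=\{e: e\in \mathrm{cl}_l(I\cap[1,e])\}.$$

**Lemma 3.1.** *Let $G_1\supseteq\dots\supseteq G_n$ be flats of $N_l$. Then $Y=\{e:e\in G_e\}$ has the form $I^\downarrow$. For an increasing chain of flats it has the form $I^\uparrow$.*

**Proof.** Let $I$ be the basis of $Y$ found by the Greedy algorithm in decreasing order. Then $Y\subseteq I^\downarrow$. Conversely, $I\cap[e,n]\subseteq G_e$, so $e\in I^\downarrow$ implies $e\in G_e$. The second statement is symmetric. □

**Definition 3.2** (*the family $\mathcal L$*). The family $\mathcal L$ consists of all sets

$$\bigcup_{a=1}^R\Big(A_a\setminus\bigcup_{b=1}^R(B_b\setminus C_{ab})\Big). \tag{3}$$

Here each $A_a$ has the form $I_1^\downarrow\cap\dots\cap I_q^\downarrow$ and each $B_b$ has the form $I_1^\uparrow\cap\dots\cap I_q^\uparrow$, with $I_l$ independent in $N_l$. Each $C_{ab}$ is a possibly empty final segment of $E$.

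There are at most $(n+1)^R$ choices for each $A_a$ and each $B_b$, and $n+1$ choices for each $C_{ab}$. Hence $|\mathcal L|\le(n+1)^{3R^2}$. Note that $\emptyset,E\in\mathcal L$.

We need one more notion. A *level function* of a matroid of rank $r$ is a map $\sigma:E\to\mathbb R\cup\{\infty\}$ which is finite on nonloops and for which every set $\{\sigma\ge t\}$, $t\in\mathbb R$, is a flat. The sets $\{\sigma>t\}$ are then flats too. Level functions are closed under adding constants and taking pointwise minima. For $1\le a\le r$ put

$$\sigma^{[a]}=\max\{t:\mathrm{rk}\{\sigma\ge t\}\ge a\}.$$

Clearly $\sigma\le\tau$ implies $\sigma^{[a]}\le\tau^{[a]}$. Moreover, every finite value $t$ of $\sigma$ is one of these $r$ numbers. Indeed, the flat $\{\sigma>t\}$ is properly contained in $\{\sigma\ge t\}$, so $t=\sigma^{[a]}$ for $a=\mathrm{rk}\{\sigma\ge t\}$.

**Theorem 3.3.** *Suppose that a feasible partition exists, and let $w$ be a real array with*

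$$w(e,i)+w(e',j)\le w(e,j)+w(e',i)\qquad\text{for } e<e',\ i<j. \tag{4}$$

*Then some feasible partition minimizing $\sum_i\sum_{e\in S_i}w(e,i)$ satisfies $S_1\cup\dots\cup S_j\in\mathcal L$ for all $j$.*

**Proof.** The arrays satisfying (4) strictly form an open set. Its closure contains $w$, as one sees by subtracting $\varepsilon ei$ from $w(e,i)$. An optimal partition for an array close enough to $w$ is optimal for $w$. We may therefore assume that the optimal partition $(S_1,\dots,S_k)$ is unique.

*Prices.* By Edmonds' matroid intersection theorem [6], the following linear constraints describe the convex hull of the feasible partitions: $\sum_i x(e,i)=1$ for all $e$, and $x(\cdot,i)$ lies in the independence polytope of $M_i$ for all $i$. Dualizing the equations gives numbers $\pi(e)$ such that each $S_i$ is an independent set of maximum weight for

$$u_i(e)=\pi(e)-w(e,i).$$

This is the weight splitting of Frank [7].

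We may assume that each $S_i$ is the *unique* maximizer. To achieve this, compute $\pi$ after slightly raising $w(e,i)$ for $e\in S_i$ and slightly lowering it for $e\notin S_i$, which does not change the optimal partition. In particular $u_i>0$ on $S_i$.

Let $\sigma_i(e)$ be the supremum of the $t>0$ with $e\in\mathrm{cl}\{e'\in S_i:u_i(e')\ge t\}$, the closure being taken in $M_i$. Put $\sigma_i(e)=0$ if there is no such $t$. Then $\sigma_i$ is a level function of $M_i$, and $\sigma_i=u_i$ on $S_i$.

For $e\notin S_i$ we have $\sigma_i(e)>u_i(e)$. Indeed, if $S_i+e$ is independent, then $u_i(e)<0$. Otherwise $u_i(e)$ is smaller than the weight of every other element of its fundamental circuit. Consequently

$$w(e,i)+\sigma_i(e)\ge\pi(e),\quad\text{with equality exactly if } e\in S_i. \tag{5}$$

*Monotone curves.* Fix $j$ with $1\le j<k$, and let $X=S_1\cup\dots\cup S_j$. For $x\in E$ and $1\le l\le q$ define

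$$\lambda^l_x=\min_{i\le j,\ M_i=N_l}\big(w(x,i)-w(x,j)+\sigma_i\big),\qquad
\mu^l_x=\min_{i> j,\ M_i=N_l}\big(w(x,i)-w(x,j)+\sigma_i\big).$$

A minimum over no indices is the constant $\infty$. All other functions $\lambda_x^l,\mu_x^l$ are level functions of $N_l$. By (4), $\lambda_x^l$ is nondecreasing in $x$ and $\mu_x^l$ is nonincreasing in $x$.

Put $\lambda(e)=\min_l\lambda^l_e(e)$ and $\mu(e)=\min_l\mu_e^l(e)$. By (5),

$$\lambda(e)<\mu(e)\ \text{ if } e\in X,\qquad \mu(e)<\lambda(e)\ \text{ if } e\notin X. \tag{6}$$

List the nondecreasing functions $x\mapsto(\lambda_x^l)^{[a]}$ as $\alpha_1,\dots,\alpha_R$, with repetitions if there are fewer than $R$. Likewise list the nonincreasing functions $x\mapsto(\mu_x^l)^{[a]}$ as $\beta_1,\dots,\beta_R$. A finite value $\lambda(e)$ equals some $\alpha_a(e)$, and a finite value $\mu(e)$ equals some $\beta_b(e)$.

*The description of $X$.* We compare each side with the curves of the other side:

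$$A_a=\{e:\mu(e)>\alpha_a(e)\},\quad B_b=\{e:\lambda(e)>\beta_b(e)\},\quad C_{ab}=\{e:\alpha_a(e)>\beta_b(e)\}.$$

The flats $\{\mu_x^l>\alpha_a(x)\}$ of $N_l$ decrease with $x$, and the flats $\{\lambda_x^l>\beta_b(x)\}$ increase with $x$. By Lemma 3.1, $A_a$ and $B_b$ have the form required in Definition 3.2. The set $C_{ab}$ is a final segment.

If $e\in X$, choose $a$ with $\lambda(e)=\alpha_a(e)$. Then $e\in A_a$ by (6), and $e\in B_b$ implies $e\in C_{ab}$. So $e$ belongs to the set (3).

If $e\notin X$, choose $b$ with $\mu(e)=\beta_b(e)$. Then $e\in B_b$ by (6), and $e\in A_a$ implies $e\notin C_{ab}$. So $e$ does not belong to (3). Hence $X\in\mathcal L$. □

## 4. Algorithms for constrained k-partitions

**Theorem 4.1.** *For every Monge objective, an optimal feasible partition can be found, if one exists, with $n^{O(R^2)}$ oracle calls, evaluations of $f$ and arithmetic operations.*

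**Proof.** We use the following method.

*Step 1.* List the family $\mathcal L$.

*Step 2.* Form an acyclic graph with nodes $(X;k_1,\dots,k_q)$. Here $X\in\mathcal L$, and $k_l$ runs from $0$ to the number of indices $i$ with $M_i=N_l$. An arc raises one $k_l$ by one and replaces $X$ by a set $X'\supseteq X$ such that $X'\setminus X$ is independent in $N_l$. Its length is $f(X'\setminus X)$.

*Step 3.* Find a shortest path from $(\emptyset;0,\dots,0)$ to the node with $X=E$ and all $k_l$ maximal.

The graph has at most $(n+1)^{3R^2+q}$ nodes, and $q\le R$. Every path in Step 3 yields a feasible partition whose value is the length of the path.

Conversely, take an optimal partition with centers $u_1,\dots,u_k$. Renumber the parts together with their matroids so that $u_1\le\dots\le u_k$. By (2), the array $w(e,i)=g(c(e),u_i)$ satisfies (4). Theorem 3.3 gives a feasible partition $P'$ with all initial unions in $\mathcal L$ and no larger $w$-value. Using the same $u_i$ in the definition of $f$ shows that $P'$ is optimal for $F$. It corresponds to a path. □

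The method does not enumerate the $k!$ arrangements of the matroids. For partitions into bases of one matroid, uniform direct summands need not be counted in $R$. Indeed, for a fixed array $w$ the problem splits over the summands, and consecutive sets are optimal on a uniform summand. With this modification, and by Theorem 2.4, the method is also polynomial for $k\ge3$ equal complementary matroids of unbounded rank.

**Corollary 4.2.** *An optimal partition into bases of one arbitrary matroid can be found in time $2^{O(n^{2/3}\log n)}$, up to a factor polynomial in the input length. This holds for objectives* (b), (c), (d) *of Example 2.3 with rational costs, and for the variance* (a) *with integer costs of absolute value $n^{O(1)}$.*

**Proof.** Let $r$ be the rank, so that $n=rk$. If $r\le n^{1/3}$, apply Theorem 4.1.

Otherwise $k<n^{2/3}$. In each case there are $n^{O(1)}$ candidates for a center. They are the costs in (b) and (c), the numbers $c(e)+\delta$ in (d), and the multiples of $1/r$ between $c(1)$ and $c(n)$ in (a). As in [10], we try all $n^{O(k)}$ choices of centers and solve a weighted matroid intersection problem for each. □

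Next we require every part to be independent in several matroids at once. The selection of a small set $A$ in the following proof is in the spirit of Lovász's representative families [12].

**Theorem 4.3.** *Let $q$ and $r$ be fixed, and let $N_1,\dots,N_q$ have rank at most $r$. For every Monge objective, an optimal partition into $k$ common independent sets can be found, if one exists, with polynomially many oracle calls, evaluations of $f$ and arithmetic operations.*

**Proof.** We may assume that there are no loops. Take a partition that is optimal for an array satisfying (4) strictly, and let $X$ be one of its initial unions. We show that $X$ has a description consisting of a bounded number of elements and indices. Listing all descriptions gives a family of polynomial size. The perturbation and shortest path arguments above then apply.

For $e\in S_i$ put $H_e^l=\mathrm{cl}_l(S_i-e)$. This flat does not contain $e$. If $e\in X$, $e'\notin X$ and $e'<e$, then exchanging $e$ and $e'$ would lower the value. Hence

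$$e'\in H_e^l\ \text{ or }\ e\in H_{e'}^l\qquad\text{for some } l. \tag{7}$$

Let $Y\subseteq E$ be nonempty. Call a flat *proper* if it does not contain $Y$. A *cover* of a set is a tuple of proper flats, one from each matroid, whose union contains the set.

Start with $A=\emptyset$ and scan $Y\setminus X$ in increasing order. Add an element to $A$ whenever some cover of the current $A$ misses it. Color each pair of elements of $A$ by an index $l$ such that the earlier element lies in the $l$-th flat of the cover used for the later one. A set whose pairs all have color $l$ is independent in $N_l$. By Ramsey's theorem, $|A|$ is bounded in terms of $q$ and $r$.

If the final $A$ has a cover, this cover contains $Y\setminus X$. Otherwise let $\theta=\max A$. Then $A-\theta$ has a cover, and this cover contains all elements of $Y\setminus X$ below $\theta$. For $e\in Y\cap X$ with $e>\theta$, the flats $H_e^1,\dots,H_e^q$ do not cover $A$. By (7), $e$ therefore lies in one of the proper flats $H_{e'}^l$ with $e'\in A$.

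In both cases we have at most $q(|A|+1)$ proper flats $G$, outside which $X\cap Y$ agrees with an initial segment of $Y$. Record this segment and a basis of each $G$, and recurse on the sets $Y\cap G$. Each step decreases $\sum_l\mathrm{rk}_l(Y)$. Starting from $Y=E$, the recursion has depth at most $qr$, so the description has bounded size. □

**Example 4.4.** In the matrix decomposition problem [3, 4], the entries of a matrix are partitioned into sets with at most one entry in each row and column, and the sum of the maxima is minimized. The problem is NP-hard [14]. If each set may contain at most a fixed number $r$ of entries, Theorem 4.3 solves it in polynomial time. We only have to truncate the row and column matroids to rank $r$.

## 5. Lower bounds for minimum variance partitions

In this section all $M_i$ are equal to one transversal matroid. Each element is admissible for certain *slots*, and a basis fills every slot once. We show that $r$ slots can simulate systems of equations that hold about $r^2$ integers at a time.

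**Definition 5.1** (*zero-sum system*). A *zero-sum system* has $m$ equations, each stating that two or three distinct integer variables add up to zero. Each variable $x$ occurs in one, two or three equations. It is restricted to a nonempty integer interval $[\mathrm{lo}(x),\mathrm{hi}(x)]\subseteq[-W,W]$, where $W\ge1$ is an integer. The system has *width* $\omega$ if its variables are arranged in a sequence of nonempty levels of size at most $\omega$, and each equation lies within two consecutive levels.

We identify an equation $Q$ with its set of variables, and we may assume $\omega\le3m$. The next lemma adapts the greedy construction of harmonious colorings, cf. Lee and Mitchem [11].

**Lemma 5.2.** *A system of width $\omega$ can be transformed in polynomial time into an equivalent system with $O(m)$ equations and the same $W$, together with the following data.*

(i) *Each variable has a nonnegative integer label $\ell(x)\le m^{O(1)}$.*

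(ii) *Each equation $Q$ has a pair of nonnegative integers $a_Q<b_Q\le a_Q+p$, where $p=O(\sqrt\omega)$. Different equations have different pairs.*

(iii) *Every variable of $Q$ has label $a_Q$ or $b_Q$.*

**Proof.** Form a bipartite graph. Its right nodes are the equations, and its left nodes are the variables together with one dummy for each equation. Join $Q$ to its variables and to its dummy. Put $Q$ and its dummy on the lowest level met by $Q$. Each level then has at most $4\omega$ left nodes.

Let $s=\lceil\sqrt\omega\,\rceil$. Going through the levels in order, reserve for each level the next $14s$ integers as left colors and the following $14s$ integers as right colors.

Color the left nodes greedily so that nodes with a common neighbor differ and no color is used more than $s$ times. At most $9+4s$ colors are excluded at any step. Then color the right nodes greedily so that no two edges receive the same pair of colors. A right node has at most four neighbors, and each left color meets at most $3s$ edges. So at most $12s$ colors are excluded. Adjacent nodes have colors differing by at most $p=56s$.

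Replace each $Q$ by the equations $x+x_Q=0$ for $x\in Q$, and $\sum_{x\in Q}x_Q=0$, with new variables $x_Q\in[-W,W]$. Label $x$ by its color and $x_Q$ by the color of $Q$. The equation $x+x_Q=0$ receives the color pair of the edge $xQ$. The last equation receives the pair of the dummy edge. □

**Proposition 5.3.** *From a zero-sum system of width $\omega$ one can construct, in time polynomial in $m$ and $W$, a transversal matroid, costs and a threshold with the following properties. The rank is $r=O(\sqrt\omega)$, and $n=rk$ with $m\le k=O(mW)$. Each element has at most three admissible slots. The costs are nonnegative integers bounded by $m^{O(1)}$. The system is solvable if and only if some partition into bases has total variance at most the threshold.*

**Proof.** Apply Lemma 5.2, and let $m$ now denote the new number of equations. We draw each slot as a convex polygonal line in the plane. Assignments of elements to slots will correspond to circulations in the drawing, and the variance will force parallel edges to carry equal flows.

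*Step 1: the equations.* Let $K=60m$. Give each variable the slope $s_x=K\ell(x)+o_x$. Give each pair $(Q,x)$ with $x\in Q$ the slope $s_{Q,x}=Ka_Q-o_{Q,x}$. The offsets $o_x$ are distinct odd numbers in $[1,6m]$, and so are the offsets $o_{Q,x}$. All these slopes are odd and distinct, and

$$s_{Q,x}<Ka_Q<s_x .$$

The *gadget* of $Q$ has two *terminals*. The right one is obtained from the left one by adding $D_Q(1,Ka_Q)$, where $D_Q=4\prod_{x\in Q}(s_x-s_{Q,x})$. For each $x\in Q$, join the terminals by a path of two edges. The first edge has slope $s_{Q,x}$ and label $a_Q$. The second has slope $s_x$ and label $\ell(x)$. Their horizontal lengths are

$$D_Q\,\frac{s_x-Ka_Q}{s_x-s_{Q,x}}\qquad\text{and}\qquad D_Q\,\frac{Ka_Q-s_{Q,x}}{s_x-s_{Q,x}},$$

which are positive multiples of 4. We call the terminals and the middle vertices of these paths *junctions*. Place the left terminal at

$$Z\big(2(a_Q+b_Q),\ K(a_Q^2+b_Q^2)\big), \tag{8}$$

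where $Z$ is a large multiple of 4.

*Step 2: the slots.* Number the edges of each gadget by distinct numbers from $1,\dots,6$. For an edge with label $t$, let $\bar t$ be the other member of the pair of its gadget. Two edges belong to the same slot if they have the same number and their values $\bar t$ are congruent modulo $3p$. This gives at most $18p$ slots. Different edges of one slot have different pairs $(\bar t,t)$, and we order them lexicographically by these pairs.

Consider consecutive edges of a slot, with pairs $(\bar t,t)$ and $(\bar t',t')$. Either $\bar t'=\bar t$ or $\bar t'\ge\bar t+3p$, and in both cases $t'>t$. By (8), the slope between the two left terminals is $K$ times the weighted mean of $(t+t')/2$ and $(\bar t+\bar t')/2$, with weights $t'-t$ and $\bar t'-\bar t$.

The first number lies in $[t+\frac12,t'-\frac12]$. So does the second whenever its weight is positive, because $|t-\bar t|\le p$ and $|t'-\bar t'|\le p$. The gadgets have polynomial size, and the two terminals have horizontal distance at least $2Z$. Hence, for a suitable $Z=m^{O(1)}$, the segment from the end of the first edge to the start of the second runs to the right with a slope in $[K(t+0.4),K(t'-0.4)]$.

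Let $(\xi,\eta)$ be the vector of this segment, and put $s=2\lfloor\eta/2\xi\rfloor$. Replace the segment by *connecting edges* of slopes $s$ and $s+2$. The second has horizontal length $(\eta-s\xi)/2$ and is omitted if this is zero. Both lengths are even integers. Gadget slopes are within $K/10$ of $K$ times their label, so each slot has become a polygonal line with strictly increasing integer slopes.

Gadget edges have odd slopes, and connecting edges have even slopes. We regard different slots as sharing vertices only at the junctions. All edges are directed to the right, and $|\varepsilon|$ denotes the horizontal length of an edge $\varepsilon$.

*Step 3: the elements.* Let $s_1<\dots<s_h$ be all slopes in use, and put $k=2(h+1)W$. Note that $m\le h=O(m)$. An edge of slope $s_\nu$ receives the *position* $T(\varepsilon)=2\nu W$.

At a vertex $v$ of a slot $z$, let $\varepsilon^-$ and $\varepsilon^+$ be the incoming and outgoing edges of $z$. Use $T(\varepsilon^-)=0$ at the first vertex and $T(\varepsilon^+)=k$ at the last. Define $\kappa(z,v)$ as follows.

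- If $v$ is not a junction, then $\kappa=0$.
- If $v$ is a terminal, then $\kappa=-W$.
- If $v$ is the middle vertex of a path for $x$, then $\kappa=-\mathrm{hi}(x)$ for the slot of its first edge, and $\kappa=\mathrm{lo}(x)$ for the slot of its second edge.

For each pair $(z,v)$, create $T(\varepsilon^+)-T(\varepsilon^-)+\kappa(z,v)$ elements admissible only for $z$. This number is positive. At each junction create $-\sum_z\kappa(z,v)\ge0$ further elements, admissible for all slots through $v$. All elements created at $v$ have the abscissa of $v$ as their cost.

We add one more slot, the *clock*, with $k$ elements admissible only for it. Its sorted list of costs starts at 0. It jumps by 2 after position $2\nu W$ for each even slope $s_\nu$. It jumps by an amount $\gamma_\nu$ after position $(2\nu+1)W$ for $1\le\nu<h$. We treat each jump as an edge whose length is the size of the jump and whose position $T$ is the one just stated.

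Let $\Lambda(t)$ be the total length of all edges with position $t$, and put

$$\rho(t)=\Lambda(t)+2\sum_{t'<t}\Lambda(t').$$

The numbers $\Lambda(2\nu W)$ are even and do not depend on the $\gamma_\nu$. Take an even number $K'=m^{O(1)}$ exceeding twice their maximum, and set

$$2\gamma_\nu=K'(s_{\nu+1}-s_\nu)-\Lambda(2\nu W)-\Lambda(2(\nu+1)W).$$

Then each $\gamma_\nu$ is a positive integer, and for some constant $\rho_0$,

$$\rho(2\nu W)=\rho_0+K's_\nu\qquad\text{for all }\nu. \tag{9}$$

The rank $r$ is the number of slots, there are $rk$ elements, and the stated size bounds hold.

*Step 4: assignments and circulations.* An *assignment* gives each element to an admissible slot, with $k$ elements per slot. Every partition into bases comes from an assignment by choosing one element per slot for each basis, and every assignment yields such partitions.

For an assignment, let $N(\varepsilon)$ be the number of elements in the slot of $\varepsilon$ whose cost is at most the left abscissa of $\varepsilon$. For clock edges let $N=T$. Put $d=N-T$, with $d=0$ before the first and after the last vertex of a slot.

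Slot $z$ takes $d(\varepsilon^+)-d(\varepsilon^-)-\kappa(z,v)$ of the shared elements at $v$. So the vectors $d$ arising from assignments are exactly the integer vectors, zero on the clock, which satisfy at every vertex of the drawing

$$d(\varepsilon^+)-d(\varepsilon^-)\ge\kappa(z,v)\ \text{ for each } z,\qquad \sum_z\big(d(\varepsilon^+)-d(\varepsilon^-)\big)=0. \tag{10}$$

In particular $d$ is a circulation. The numbers $|\varepsilon|$ and $|\varepsilon|\cdot\mathrm{slope}(\varepsilon)$ are the differences of the coordinates of the ends of $\varepsilon$, so their sums against $d$ vanish. Hence (9) gives

$$\sum_\varepsilon|\varepsilon|\,\rho(T(\varepsilon))\,d(\varepsilon)=0. \tag{11}$$

*Step 5: the variance.* Let $y_i$ be the total cost of the $i$-th basis. Then $F=\sum_e c(e)^2-\frac1r\sum_i y_i^2$. For a given assignment, the rearrangement inequality shows that it is optimal to put the $i$-th smallest element of each slot into the $i$-th basis. Then

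$$y_i=y_0+\sum_{\varepsilon:\,N(\varepsilon)<i}|\varepsilon|,$$

where $y_0$ is the sum of the starting costs of the slots. Since $\sum_i y_i$ is fixed, we get $F=F_0+\Psi/r$ with a known constant $F_0$ and

$$\Psi=\sum_{\varepsilon,\varepsilon'}|\varepsilon||\varepsilon'|\max\big(N(\varepsilon),N(\varepsilon')\big).$$

If two edges have different positions, bound the maximum from below by the value $N$ of the edge with the larger position. If they have equal positions, bound it by the average. Together with (11) this yields

$$\Psi\ \ge\ \sum_\varepsilon|\varepsilon|\rho(T(\varepsilon))N(\varepsilon)=\sum_\varepsilon|\varepsilon|\rho(T(\varepsilon))T(\varepsilon)=:\Psi_0. \tag{12}$$

Equality holds exactly if $N$ is constant on edges of equal position and nondecreasing in the position. We take $F_0+\Psi_0/r$ as the threshold for $F$.

Suppose that equality holds. Every connecting edge shares its position with a clock edge, so it has $d=0$. Give each variable $x$ the common value of $d$ on the edges of slope $s_x$. By (10) at a middle vertex, both edges of a path for $x$ carry this value, and it lies in $[\mathrm{lo}(x),\mathrm{hi}(x)]$. By (10) at a terminal, each equation is satisfied.

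Conversely, given a solution, put $d=x$ on both edges of every path for $x$, and $d=0$ elsewhere. Then (10) holds. Edges of equal position have equal $d$. Since $|d|\le W$ and $d=0$ on the clock, $N$ is nondecreasing in the position. So equality holds in (12). □

**Theorem 5.4.** *Assume ETH. Consider minimum variance partitions into bases of one transversal matroid, with at most three slots per element and nonnegative integer costs bounded by a fixed polynomial in $n$.*

(i) *No algorithm solves this problem in time $2^{o(n^{2/3})}$.*

(ii) *There is a $\delta>0$ such that, for every sufficiently large $r$, no algorithm solves the instances of rank at most $r$ in time $O(n^{\delta r^2})$.*

**Proof.** In Positive 1-in-3 SAT we are given $m$ clauses $x+y+z=1$ in 0–1 variables. By the sparsification lemma [9] and the reduction of Schaefer [15], which has linear size, ETH implies that for some $\epsilon>0$ this problem has no $O(2^{\epsilon m})$ algorithm.

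In a zero-sum system, the relations $x=y$ and $x+y=z$ can each be expressed with one auxiliary variable. Constants are variables whose interval is a single point.

(i) Give each occurrence of a variable its own copy, and link the copies by a chain of equalities. Express each clause by two additions and a constant. This is a system with $O(m)$ equations and $W=2$. Placed on one level, it has width $O(m)$. Proposition 5.3 gives $n=O(m^{3/2})$, and (i) follows.

(ii) We use the standard device of packing clauses into a few numbers. Fix an integer $\Delta$, and split the clauses into $\Delta$ groups of size at most $\lceil m/\Delta\rceil$. Put $W=4^{\lceil m/\Delta\rceil}$. Read the clauses of group $\nu$ as digits in base 4. No carries occur, so the group is equivalent to one equation $\sum_j a_{\nu j}x_j=t_\nu$ with nonnegative integer coefficients and $\sum_j a_{\nu j}<W$.

These equations are checked by a program with one register for a bit and $\Delta$ counters, which start at 0. For each $j$ the program loads a new bit $x_j$ and adds it $a_{\nu j}$ times to counter $\nu$, for every $\nu$. At the end, counter $\nu$ must equal $t_\nu$. The program has $O(m+\Delta W)$ steps.

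Use one level per step, containing the current values of all registers and the auxiliary variables. Each variable occurs in at most three equations. We obtain a zero-sum system of width $O(\Delta)$ with $O(\Delta m+\Delta^2W)$ equations. By Proposition 5.3 there is an absolute constant $C$ such that the resulting instance has rank at most $C\sqrt\Delta$. Its size and construction time are at most $(\Delta m)^C2^{Cm/\Delta}$.

For large $r$, take $\Delta=\lfloor r^2/C^2\rfloor\ge r^2/(2C^2)$. An $O(n^{\delta r^2})$ algorithm would decide the clauses in time $2^{2C^3\delta m+Cm/\Delta}$ times a polynomial in $m$. This is impossible if $\delta$ is small and $r$ is large. □

## 6. Conclusion

Complementary classes that admit a partition are built from uniform matroids and dual pairs. Beyond them, the order of the numbers still confines the initial unions of an optimal partition to $n^{O(R^2)}$ sets. For minimum variance partitions into bases of one matroid of rank $r$, with polynomially bounded integer costs, this gives the running times $n^{O(r^2)}$ and $2^{O(n^{2/3}\log n)}$. Under ETH the first exponent is optimal up to a constant factor, and the second up to a logarithmic factor.

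Several questions remain. One is whether the logarithm can be removed, and whether Corollary 4.2 holds for the variance with arbitrary rational costs. A second is whether Theorem 5.4, proved here only for the variance, extends to the other objectives of Example 2.3. Finally, the exponent obtained in Theorem 4.3 is very large, and we do not know whether it can be made polynomial in $q$ and $r$.

## References

[1] H. Akrami, S. Liu, R. Raj and L.A. Végh, Matroids are equitable, arXiv:2507.12100 (2025).

[2] K. Bérczi, S. Liu, V. Reis and J. Tarnawski, Weighted equitability and matroid-constrained discrepancy, arXiv:2608.13983 (2026).

[3] R.E. Burkard, Time-slot assignment for TDMA-systems, Computing 35 (1985) 99–112.

[4] R.E. Burkard and E.-Y. Yao, Constrained partitioning problems, Discrete Appl. Math. 28 (1990) 21–34.

[5] A.K. Chakravarty, J.B. Orlin and U.G. Rothblum, A partitioning problem with additive objective with an application to optimal inventory groupings for joint replenishment, Oper. Res. 30 (1982) 1018–1022.

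[6] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and their Applications (Gordon and Breach, New York, 1970) 69–87.

[7] A. Frank, A weighted matroid intersection algorithm, J. Algorithms 2 (1981) 328–336.

[8] F.K. Hwang, J. Sun and E.Y. Yao, Optimal set partitioning, SIAM J. Algebraic Discrete Methods 6 (1985) 163–170.

[9] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[10] Y. Kawase, K. Kimura, K. Makino and H. Sumita, Optimal matroid partitioning problems, Algorithmica 83 (2021) 1653–1676; arXiv:1710.00950.

[11] S.-M. Lee and J. Mitchem, An upper bound for the harmonious chromatic number of a graph, J. Graph Theory 11 (1987) 565–567.

[12] L. Lovász, Flats in matroids and geometric graphs, in: Combinatorial Surveys (Academic Press, London, 1977) 45–86.

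[13] S. Martello, W.R. Pulleyblank, P. Toth and D. de Werra, Balanced optimization problems, Oper. Res. Lett. 3 (1984) 275–278.

[14] F. Rendl, On the complexity of decomposing matrices arising in satellite communications, Oper. Res. Lett. 4 (1985) 5–8.

[15] T.J. Schaefer, The complexity of satisfiability problems, in: Proceedings 10th ACM Symposium on Theory of Computing (1978) 216–226.
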